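# The Limits of Index-Based Prediction in the Partial-Order-Based Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jagabathula and Vulcano (2018), a customer draws a multinomial logit ranking conditioned on a directed acyclic graph (DAG) of preferences. Her purchase has a closed-form distribution when the DAG is a forest, each tree has a unique root, and the undominated products on offer are roots. One score per product then identifies, in every such offer set of size $k$, a product bought with probability at least $1/k$. We determine how much of this guarantee survives without these conditions, when the scores are chosen optimally and the DAG, weights, and offer set are worst case. For forests with unique roots and arbitrary offer sets, the best guarantee lies between $0.48\cdot2^{1-k}$ and $2^{1-k}$, and a linear-time score achieves the lower value. For general DAGs, it is exactly $e^{1-k}$, a value already approached by directed trees with several roots and equal weights. We also construct rooted trees on $n$ products for which every score, on some offer set of polylogarithmic size, predicts a product bought with probability at most $n^{-1/2+\beta}$, for any fixed $\beta\in(0,1/2)$.

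**Keywords:** partial orders • multinomial logit • personalized predictions • index rules • worst-case analysis

## 1. Introduction

A retailer that personalizes assortments or promotions must anticipate what each customer will buy from a shelf that changes between visits. A convenient way to do so is to store one score per customer and product, and to predict the available product with the best score. We call this an *index rule*. Under the multinomial logit (MNL) model, such a rule is optimal for every offer set.

Jagabathula and Vulcano (2018), henceforth JV, enrich the MNL model by conditioning each customer's ranking on her own DAG of preferences. Their Proposition 3.3 shows that the purchase still follows a logit formula, in which each product carries the total weight of its subtree. The result needs three conditions:

1. The DAG is a forest of directed trees.
2. Each tree has a unique root.
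3. Every offered product that is not dominated by another offered product is a root.

The third condition can fail as soon as a favorite product is out of stock. In their case study, JV use the formula as an approximation for all DAGs and offer sets. With a single customer class, the resulting point prediction is an index rule.

This raises the question of whether better scores would extend the result. In this paper, we allow arbitrary scores and determine the cost of dropping the conditions one at a time.

### 1.1. Summary of Results

We measure a rule by the smallest purchase probability of its prediction over offer sets of at most $k$ products. A predictor that recomputes the most likely product for each offer set always achieves at least $1/k$. For index rules, the situation is as follows.

| Conditions retained | Best worst-case guarantee | Source |
|---|---|---|
| 1, 2, and 3 | $1/k$ | JV |
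| 1 and 2 | between $(1-e^{-2/3})\,2^{1-k}$ and $2^{1-k}$ | Propositions 3.1 and 4.1 |
| 1 only | exactly $e^{1-k}$ | Propositions 3.2 and 4.2 |
| None | exactly $e^{1-k}$ | Propositions 3.2 and 4.2 |

Dropping the condition on the offer set makes the loss exponential. Dropping unique roots changes the base from $2$ to $e$. Dropping the forest structure costs nothing more.

The guarantee for rooted forests comes from a new index that takes linear time to compute. By contrast, the subtree-weight index has no positive guarantee on this class, even for pairs.

The negative results are unconditional. They also show that a mixture of logit formulas needs exponentially many classes in $k$ to achieve bounded relative error (Corollary 4.1). In terms of the number $n$ of products, the best guarantee on a rooted tree can be as small as $n^{-1/2+\beta}$ with offer sets of polylogarithmic size, while $1/n$ is always achievable (Proposition 4.3).

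### 1.2. Positioning in the Literature

Within operations, the closest work after JV is Jagabathula et al. (2022), who bound the likelihood of a general DAG and use the model to design promotions. Both papers study particular formulas. Our lower bounds apply to every choice of scores.

For $k=2$ and equal weights, our question concerns majority cycles among the linear extensions of a partial order. These were exhibited by Fishburn (1974). See Kahn and Yu (1998) for related inequalities, and De Loof et al. (2014) and Gupta (2026) for bounds and computations. Our subject is the dependence on $k$, which we have not seen determined before. Pairwise cycles alone do not force an exponential loss: independent utilities can produce cycles, yet they admit a guarantee of order $1/k$ by the argument at the end of Section 3.1.

Proposition 3.2 adapts known ideas. Ranking by means gives a pairwise guarantee of $1/e$ through the inequality of Grünbaum (1960). See Caplin and Nalebuff (1991) for voting, and Aires and Kahn (2025, Corollary 5.1) for linear extensions. Aires and Kahn also give examples in which elements with equal mean ranks are compared with probability near $1/e$. The correlation step follows Shepp's (1982) proof of the XYZ inequality. Our main contributions are the constructions that defeat all indices for every $k$, and the guarantee for rooted forests.

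## 2. Model Description

### 2.1. General Modeling Framework

Let $\mathcal N$ be a set of $n$ products with weights $v_a>0$. A customer is described by a DAG $D$ on $\mathcal N$, where an arc $(a,b)$ means that she always prefers $a$ to $b$.

We use the standard representation of the MNL/Plackett–Luce model by arrival times. Let $X_a$ be independent exponential variables with rates $v_a$, and let earlier products be preferred. Write $\Pr_D$ and $\mathbb E_D$ for probability and expectation conditioned on $X_a<X_b$ for all arcs $(a,b)$. The probability of buying $a$ from an offer set $S\ni a$ is

$$f(a,S,D)=\Pr\nolimits_D\big(X_a<X_b\text{ for all }b\in S\setminus\{a\}\big).$$

This probability cannot increase when products are added to $S$.

Let $\Psi(a)$ consist of $a$ and its descendants, and let $v_{\Psi(a)}$ be their total weight. Let $A(a)$ be the set of proper ancestors of $a$. A *root* is a product with no ancestors. The *heads* $h_D(S)$ are the members of $S$ with no ancestor in $S$.

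Following JV, a *directed tree* is any orientation of a tree. We call it *rooted* if it has a unique root. A *rooted forest* is a disjoint union of rooted trees. Under Conditions 1–3, JV prove that

$$f(a,S,D)=\frac{v_{\Psi(a)}}{\sum_{b\in h_D(S)}v_{\Psi(b)}}\qquad\text{for }a\in h_D(S).\tag{1}$$

### 2.2. Index Rules

An index is a function $I:\mathcal N\to\mathbb R$, which may depend on $D$, $v$, and $k$. Its prediction $a_I(S)$ is the member of $S$ with the smallest index, with ties broken by a fixed order. For a class $\mathcal D$ of DAGs and $k\ge2$, the best worst-case guarantee is

$$g_k(\mathcal D)=\inf_{D\in\mathcal D,\;v}\ \max_I\ \min_{1\le|S|\le k}f\big(a_I(S),S,D\big).$$

The single-class prediction of JV corresponds to $I(a)=1/v_{\Psi(a)}$. By (1), it guarantees $1/k$ under Conditions 1–3. The empty DAG with equal weights shows that this cannot be improved.

### 2.3. Discussion of Model Assumptions

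As in Section 3 of JV, the customer considers all offered products, and there is no separate no-purchase option. The DAG and weights are known, so none of our losses comes from estimation. Every DAG can arise from their standard construction, using one two-product offer set per arc.

Our criterion concerns the worst offer set. It is suited to a rule that must remain reliable under unforeseen stockouts or optimized assortments. It does not measure average accuracy on a particular data set.

## 3. Analysis: Guarantees for Index Rules

We first present the positive results. Proofs of all numbered statements are in the appendix.

### 3.1. Rooted Forests

The subtree weight ignores the products above a node, and this can be costly. Take equal weights, a chain of $n-1$ products, and an isolated product $b$. Let $a$ be the second-to-last product of the chain. On the offer set $\{a,b\}$, formula (1) assigns probability $2/3$ to $a$. The true probability is $2/n$, because $b$ is equally likely to occupy each of the $n$ positions.

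The next index adds a charge for each ancestor.

**Proposition 3.1.** *Let $D$ be a rooted forest with arbitrary positive weights, and define*

$$I(a)=\sum_{p\in A(a)}\frac1{v_{\Psi(p)}}+\frac{2}{3\,v_{\Psi(a)}}.\tag{2}$$

*Then every offer set $S$ with $|S|\le k$ satisfies*

$$f(a_I(S),S,D)\ge(1-e^{-2/3})\,2^{1-k}.$$

One upward and one downward pass through the forest compute (2). The index increases along arcs and orders the roots by subtree weight. Hence it agrees with the prediction of JV whenever Condition 3 holds.

The coefficient $2/3$ comes from an inequality between medians and means (Lemma A1.2). For any signed combination of independent unit exponentials whose largest coefficient is $s>0$, the median is at least the mean minus $s/3$.

A much better guarantee is available when the heads of $S$ lie in different trees, because their arrival times are then independent. Take as index the $1/k$-quantile of $X_a$ under $\Pr_D$. The predicted product is a head, and it arrives by its own quantile with probability $1/k$. Each other head arrives after that time with probability at least $1-1/k$. The guarantee is therefore at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. An exponential loss on rooted forests must thus come from heads that share an unavailable ancestor.

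### 3.2. General DAGs

For an arbitrary DAG, we rank products by their mean arrival times.

**Proposition 3.2.** *Let $D$ be any DAG with arbitrary positive weights, and let $I(a)=\mathbb E_D[X_a]$. In every offer set with at most $k$ products, the predicted product is bought with probability at least $e^{1-k}$. Each other product is bought with probability at most $1-1/e$.*

This bound is independent of $n$, which is not possible for general rank-based models. For example, under the uniform distribution on the $n$ cyclic shifts of a ranking, each product beats its cyclic predecessor with probability only $1/n$.

## 4. Limits of Index Rules

### 4.1. Building the Hard Instances

Our examples contain a set of pairwise incomparable *focal* products. Each focal product belongs to an offer set of focal products from which it is rarely bought. Any index must rank some focal product first, and it then fails on that product's offer set.

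Put $d=k-1$. There is one focal product $a_p$ for each word $p$ of length at most $L$ over $\{1,\dots,d\}$, including the empty word $\varnothing$. Define

$$S_p=\begin{cases}\{a_p,a_{p1},\dots,a_{pd}\}&\text{if }|p|<L,\\ \{a_\varnothing,a_{q1},\dots,a_{qd}\}&\text{if }|p|=L\text{ and }p=qi.\end{cases}\tag{3}$$

Each $S_p$ has $k$ members and contains $a_p$.

We will make the ranking of the focal products approximate the ranking given by a branching random walk,

$$Z_\varnothing=0,\qquad Z_{pi}=Z_p+\xi_{pi}.\tag{4}$$

The increments are independent, and $\xi_{pi}$ is distributed as a variable $\xi_i$ with a density, positive mean, and finite variance. For $|p|<L$, the walk puts $a_p$ first in $S_p$ with probability

$$\prod_{i=1}^d\Pr(\xi_i>0).\tag{5}$$

For $|p|=L$, Chebyshev's inequality shows that it puts $a_\varnothing$ first in $S_p$ with probability at least

$$1-\frac{d\,\max_i\operatorname{Var}\xi_i}{L\,(\min_i\mathbb E\xi_i)^2}.\tag{6}$$

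Thus, a product with a short word must beat $d$ independent challengers, and a product with a word of length $L$ loses to the accumulated drift. The resulting constant depends on which increments a DAG can produce.

### 4.2. Matching Bounds

Rooted trees can approximate Gaussian increments, for which each factor in (5) can be made close to $1/2$.

**Proposition 4.1.** *For every $k\ge2$ and $\varepsilon>0$, there is a rooted tree $D$ with positive weights such that every index $I$ has an offer set $S$ of $k$ pairwise incomparable products with*

$$f(a_I(S),S,D)\le2^{1-k}+\varepsilon.$$

Additional roots allow shifted exponential increments, for which each factor can be made close to $1/e$.

**Proposition 4.2.** *For every $k\ge2$ and $\varepsilon>0$, there is a directed tree $D$, with equal weights and no directed path of more than three arcs, that has the following property. Every index $I$ has an offer set $S$ of $k$ pairwise incomparable products with*

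$$f(a_I(S),S,D)\le e^{1-k}+\varepsilon,$$

*in which another product is bought with probability at least $1-1/e-\varepsilon$.*

Both constants in Proposition 3.2 are therefore optimal, even on the same offer set. In particular, the failure occurs on an offer set where the customer has a clear favorite.

The examples also limit methods that keep several scores per product.

**Corollary 4.1.** *Let $D$ be the weighted tree constructed for Proposition 4.1 or 4.2, and let $g$ be $2^{1-k}+\varepsilon$ or $e^{1-k}+\varepsilon$, respectively.*

*(a) Consider any approximation*

$$\hat f(a,S)=\sum_{j=1}^K\gamma_j\frac{w_{ja}}{\sum_{b\in h_D(S)}w_{jb}},\qquad a\in h_D(S),$$

*with positive weights $w_{ja}$ and a probability vector $\gamma$. There is a set $S$ of size $k$ and a head $a$ with $\hat f(a,S)\ge1/(Kk)$ and $f(a,S,D)\le g$.*

*(b) For any $K$ indices, there is one offer set of size at most $Kk$ on which each of their predictions is bought with probability at most $g$.*

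Part (a) has the form of the latent-class predictor of JV. Even for single-class customers with rooted trees, such a formula needs $K\ge2^{k-1}/(Ck)$ classes in the worst case to stay within a factor $C$ on all offer sets of size $k$.

### 4.3. Dependence on the Number of Products

The examples above are large. The next result shows that their size must be at least exponential in $k$. It also shows that the loss can be a power of the number of products.

**Proposition 4.3.**

*(a) Every weighted DAG on $n$ products has an index whose prediction is bought with probability at least $1/n$ from every offer set.*

*(b) Fix $\beta\in(0,1/2)$. For infinitely many $n$, there is a weighted rooted tree on $n$ products such that every index $I$ has an offer set $S$ with*

$$|S|\le(\ln n)^{2/\beta}\qquad\text{and}\qquad f(a_I(S),S,D)\le n^{-1/2+\beta}.$$

## 5. Conclusions

The guarantee of $1/k$ implied by the formula of JV cannot be extended to all offer sets by any change of scores. The best guarantee is of order $2^{-k}$ for rooted forests and exactly $e^{1-k}$ for general DAGs. For rooted forests, index (2) is worst-case optimal within a factor of $2.06$ and is as cheap to compute as the subtree weights. Avoiding an exponential loss requires a predictor whose ordering of the products changes with the offer set.

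Three questions remain open: the exact constant for rooted forests, the correct exponent of $n$ in Proposition 4.3, and the best guarantee from a shortlist produced by several indices.

## Appendix

### A1. Preliminary Results

Throughout, $E$, $E'$, and $E_i$ denote independent exponential variables with mean one, and $\Phi$ is the standard normal distribution function. Besides the central limit and Berry–Esseen theorems, we use four published facts.

- **(F1)** Marginals and convolutions of log-concave densities are log-concave (Prékopa 1973).
- **(F2)** A real variable $Y$ with a log-concave density satisfies $\Pr(Y\ge\mathbb EY)\ge1/e$ (Lovász and Vempala 2007, Lemma 5.4).
- **(F3)** Suppose a density on $\mathbb R^m$ satisfies $\varphi(x\vee y)\varphi(x\wedge y)\ge\varphi(x)\varphi(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then increasing events $B_i$ satisfy $\Pr(\bigcap_iB_i)\ge\prod_i\Pr(B_i)$. This is the continuous FKG inequality (Karlin and Rinott 1980). It applies in particular to product densities.
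- **(F4)** For every real $\kappa>0$, the median of a gamma variable with shape $\kappa$ and scale one exceeds $\kappa-1/3$ (Chen and Rubin 1986).

The first lemma is the distributional form of the product formula in Proposition 3.2 of JV.

**Lemma A1.1.** *If $D$ is a rooted forest, then under $\Pr_D$ the arrival times can be jointly represented as*

$$X_a=\sum_{p\in A(a)\cup\{a\}}E_p/v_{\Psi(p)}.$$

*Proof.* Let $y_a$ be $x_a$ minus the time of its parent, with $y_a=x_a$ for a root. This linear bijection maps the support of the conditional density onto the positive orthant. Since $\sum_av_ax_a=\sum_pv_{\Psi(p)}y_p$, the density factors into exponential densities with rates $v_{\Psi(p)}$. ∎

The next proof compares a signed sum of exponentials with a gamma variable. The function $\tau$ in it is the Stein kernel (Stein 1986), and the monotonicity of $m_i$ is a case of a theorem of Efron (1965). We derive the properties that we need.

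**Lemma A1.2.** *Let $Y=\sum_i\alpha_i(E_i-1)$ be a finite sum with nonzero real coefficients, and suppose that $s=\max_i\alpha_i>0$. Then $\Pr(Y>-s/3)\ge1/2$.*

*Proof.* Rescale so that $s=1$, and put $y_0=-1/3$. By (F1), the density $\varphi$ of $Y$ is log-concave. It is positive and continuous on the interior $(y_*,\infty)$ of its support, where $-\infty\le y_*\le-1$. Define

$$H(y)=-\mathbb E[Y\mathbf 1\{Y\le y\}],\qquad \tau(y)=H(y)/\varphi(y).$$

On $(y_*,\infty)$, we have $H>0$ and $H'=-y\varphi$, so

$$(\ln H)'(y)=-y/\tau(y).\tag{7}$$

*Step 1: $\tau(y)-y$ is nonincreasing.* Let $\varphi_i$ be the density of $Y+\alpha_iE'$, and set

$$m_i(y)=\alpha_i\frac{\varphi_i(y)}{\varphi(y)}=\alpha_i\,\mathbb E\,\frac{\varphi(y-\alpha_iE')}{\varphi(y)}.$$

By log-concavity, $\varphi(y-c)/\varphi(y)$ is nondecreasing in $y$ for $c>0$ and nonincreasing for $c<0$. Hence every $m_i$ is nondecreasing.

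The density of $E_i+E'$ is $xe^{-x}$. Therefore $\mathbb E[E_i\psi(Y)]=\mathbb E[\psi(Y+\alpha_iE')]$ for every bounded measurable $\psi$. Multiplying by $\alpha_i$, summing, and identifying densities gives

$$\sum_im_i(y)=y+\sum_i\alpha_i.$$

Taking $\psi$ to be the indicator of $(-\infty,y]$ gives

$$H(y)=\sum_i\alpha_i\big[\Pr(Y\le y)-\Pr(Y+\alpha_iE'\le y)\big]=\sum_i\alpha_i^2\varphi_i(y).$$

For the last equality, conditioning on $Y$ shows that the bracket equals $\alpha_i\varphi_i(y)$ for either sign of $\alpha_i$. It follows that

$$\tau(y)-y=\sum_i(\alpha_i-1)m_i(y)+\sum_i\alpha_i.$$

This is nonincreasing because every $\alpha_i\le1$.

*Step 2: comparison with a gamma variable.* Let $\kappa=\tau(y_0)-y_0>1/3$. Let $\tilde Y$ be a gamma variable with shape $\kappa$ and scale one, minus its mean. Mark its associated functions with tildes. Direct integration gives $\tilde\tau(y)=y+\kappa$ on $(-\kappa,\infty)$. By Step 1, on the common support we have $\tau\ge\tilde\tau$ to the left of $y_0$ and $\tau\le\tilde\tau$ to the right. Integrating (7) yields

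$$\frac{H(y)}{H(y_0)}\ge\frac{\tilde H(y)}{\tilde H(y_0)}\quad(y\le0),\qquad \frac{H(y)}{H(0)}\le\frac{\tilde H(y)}{\tilde H(0)}\quad(y\ge0).\tag{8}$$

The first inequality is obtained initially for $y>\max(y_*,-\kappa)$. It forces $y_*\le-\kappa$, since $H(y)\to0$ as $y\downarrow y_*$. For $y\le-\kappa$, its right side is zero, so it holds there too.

By Fubini's theorem,

$$\frac{\Pr(Y\le y_0)}{H(y_0)}=\int_{-\infty}^{y_0}\Big(1-\frac{H(y)}{H(y_0)}\Big)\frac{dy}{y^2}$$

and

$$\frac{\Pr(Y>y_0)}{H(y_0)}=\int_{y_0}^0\frac{H(y)}{H(y_0)}\frac{dy}{\tau(y)}+\frac{H(0)}{H(y_0)}\int_0^\infty\Big(1-\frac{H(y)}{H(0)}\Big)\frac{dy}{y^2}.$$

The same identities hold for $\tilde Y$. By (8) and $\tau\le\tilde\tau$ on $[y_0,0]$, the first quantity is at most its gamma counterpart, and the second is at least its gamma counterpart. Hence

$$\frac{\Pr(Y>y_0)}{\Pr(Y\le y_0)}\ge\frac{\Pr(\tilde Y>y_0)}{\Pr(\tilde Y\le y_0)}\ge1,$$

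where the last step is (F4). ∎

In a rooted forest, the rates of the increments decrease along every path. The last lemma shows that additional roots remove this restriction.

**Lemma A1.3.** *Let $T$ be a directed tree on a node set $V$, with a positive rational rate $\omega_{ij}$ on each arc $(i,j)$. Fix $o\in V$. Define $(Y_i)_{i\in V}$ by setting $Y_o=0$ and letting the arc differences $Y_j-Y_i$ be independent exponentials with rates $\omega_{ij}$.*

*For every $\varepsilon>0$, one can attach new parents and children of degree one to the nodes of $T$ to obtain a directed tree $D$ with the following property. With equal weights, the ranking of $V$ under $\Pr_D$ is within total variation distance $\varepsilon$ of the ranking given by $Y$.*

*Proof.* Scaling all rates does not affect rankings, so assume that they are integers. Put

$$b_i=\sum_{(j,i)\in T}\omega_{ji}-\sum_{(i,j)\in T}\omega_{ij}.$$

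Choose an integer $W>\max_i|b_i|$, and let $w_i=W+b_i$ and $N=|V|$. Then $w_i\ge1$ and $\sum_iw_i=NW$.

For positive integers $M$ and $Q$, attach $M$ new parents and $Qw_i-1$ new children to each $i\in V$. Give every product weight one. Let $C=\{x\in\mathbb R^V:x_i<x_j\text{ for all }(i,j)\in T\}$. Integrating out the new products shows that $(X_i)_{i\in V}$ has density proportional to

$$\mathbf 1_C(x)\prod_i e^{-Qw_ix_i}(1-e^{-x_i})_+^M.$$

Substitute $x_i=z_i+\ln M$, which preserves the ranking. The factor $(1-e^{-z_i}/M)_+^M$ is bounded by $\exp(-e^{-z_i})$ and converges to it. By dominated convergence, as $M\to\infty$ the law of $z$ converges in total variation to the law with density proportional to

$$\mathbf 1_C(z)\prod_i\exp(-Qw_iz_i-e^{-z_i}).$$

In this law, substitute $z_i=t+y_i/Q$ with $y_o=0$, which again preserves the ranking. The integral over $t$ is a gamma integral. It leaves a density for $y$ proportional to

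$$\mathbf 1_C(y)\,e^{-\sum_iw_iy_i}\Big(\frac1N\sum_ie^{-y_i/Q}\Big)^{-QNW}.$$

By the arithmetic–geometric mean inequality, the last factor is at most $\exp(W\sum_iy_i)$. It converges to this value as $Q\to\infty$. The whole expression is therefore dominated by, and converges to,

$$\mathbf 1_C(y)\,e^{-\sum_ib_iy_i}=\prod_{(i,j)\in T}\mathbf 1\{y_j>y_i\}\,e^{-\omega_{ij}(y_j-y_i)}.$$

Because $T$ is a tree, the arc differences are linear coordinates on $\{y:y_o=0\}$. This limit is thus integrable and proportional to the density of $Y$. Choosing $Q$ large, and then $M$ large, proves the lemma. ∎

### A2. Proofs for Section 3

**Proof of Proposition 3.1.** Use the representation in Lemma A1.1, and write $s_p=1/v_{\Psi(p)}$. The numbers $s_p$ increase along directed paths, and $I(p)=\mathbb E_DX_p-s_p/3$.

Let $a=a_I(S)$. No ancestor of $a$ is in $S$, since $I$ increases along arcs. Descendants of $a$ always arrive after it. It remains to consider the products $b\in S$ that are incomparable with $a$.

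Let $X'_a$ be $X_a$ with $E_a$ replaced by $2/3$, so that its mean is $I(a)$. Put $Y_b=X_b-X'_a$. This is a constant plus a signed combination of independent exponentials, and its largest coefficient is $s_b$. Its mean is

$$\mathbb E_DX_b-I(a)\ge\mathbb E_DX_b-I(b)=s_b/3.$$

Lemma A1.2 gives $\Pr(Y_b>0)\ge1/2$.

Every $Y_b$ is nonincreasing in $E_p$ for $p\in A(a)$, nondecreasing in the other variables, and independent of $E_a$. Apply (F3) after reversing the signs of the variables indexed by $A(a)$. With probability at least $2^{1-k}$, all the $Y_b$ are positive. Independently, $E_a\le2/3$ with probability $1-e^{-2/3}$. When both events occur, $X_a\le X'_a<X_b$ for every such $b$, and $a$ is bought. ∎

**Proof of Proposition 3.2.** Let $a=a_I(S)$ and $U_b=X_b-X_a$. Integrating out $X_a$ shows that $(U_b)_{b\ne a}$ has density proportional to

$$\mathbf 1\{u_b<u_c\text{ for all }(b,c)\in D\}\,\exp\Big(-\sum_bv_bu_b+\Big(\sum_bv_b\Big)\min_{b\in\mathcal N}u_b\Big),$$

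where $u_a=0$. The support is convex and closed under $\vee$ and $\wedge$. The minimum is a concave function, and it satisfies

$$\min(u\vee u')+\min(u\wedge u')\ge\min u+\min u'.$$

Hence the density is log-concave and meets the hypothesis of (F3).

For $b\in S\setminus\{a\}$, we have $\mathbb E_DU_b\ge0$. Facts (F1) and (F2) give $\Pr_D(U_b>0)\ge1/e$. By (F3), $f(a,S,D)\ge e^{1-k}$. Also, $f(b,S,D)\le\Pr_D(U_b<0)\le1-1/e$. ∎

### A3. Proofs for Section 4

For each construction, it suffices to bound $f(a_p,S_p,D)$ for every word $p$. Indeed, an index that ranks $a_p$ first among the focal products predicts $a_p$ on $S_p$.

**Proof of Proposition 4.1.** Fix $\delta>0$, $L\ge1$, and an integer $R\ge\max\{2d,(L+1)\delta\}$. For $0\le j\le L$, define

$$r_j=R^{L+1-j},\qquad t_j=(j+1)\delta+\sum_{i=j+1}^Lr_i.$$

Let $u_j=r_j-dr_{j+1}$ for $j<L$, let $u_L=r_L$, and let $\ell_j=\lceil u_jt_j\rceil$. Note that $r_j/2\le u_j\le r_j$ and $u_j\ge R$.

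*The tree.* For each word $p$ of length $j$, create two directed paths:

- The *stem* of $p$ has $r_j^2$ products, except that the stem of $\varnothing$ is a single product, the root.
- The *branch* of $p$ has $\ell_j$ products and ends in $a_p$.

Add an arc from the last product of the stem of $p$ to the first product of its branch. If $j<L$, also add arcs from that same product to the first products of the stems of $p1,\dots,pd$. The result is a rooted tree whose leaves are the focal products.

Give $a_p$ weight $u_{|p|}$, and give all other products weight $\eta>0$. As $\eta\downarrow0$, the subtree weights tend to $u_j$ on a branch at level $j$. By backward induction, they tend to $r_j$ on a stem at level $j$. The times in Lemma A1.1 converge almost surely, and the limiting focal times have no ties. The purchase probabilities therefore converge. It suffices to prove strict bounds at $\eta=0$ and then choose $\eta$ small.

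*The arrival times.* At $\eta=0$, Lemma A1.1 gives, for $|p|=j$,

$$X_{a_p}=X^*+j\delta+\sum_{q}G_q+B_p+\rho_j,\tag{9}$$

where $q$ ranges over the nonempty prefixes of $p$ and $X^*$ is common to all focal products. The other terms are as follows:

- $G_q$ is a sum of $r_{|q|}^2$ centered unit exponentials, divided by $r_{|q|}$. It has variance one.
- $B_p$ is a sum of $\ell_j$ centered unit exponentials, divided by $u_j$.
- $\rho_j=\ell_j/u_j-t_j$ lies in $[0,1/R)$.

All the variables $G_q$ and $B_p$ are independent. We have $\operatorname{Var}B_p\le t_j/u_j+u_j^{-2}$, and $t_j\le3r_{j+1}$ for $j<L$. Thus

$$\operatorname{Var}B_p\le\frac7R\quad(|p|<L),\qquad\operatorname{Var}B_p\le\frac{(L+1)\delta+1}{R}\quad(|p|=L).\tag{10}$$

Let $R\to\infty$ with $d$, $\delta$, and $L$ fixed. By (9), (10), and the central limit theorem, the vector $(X_{a_p}-X^*)_p$ converges in distribution to the walk (4) with $\xi_i\sim N(\delta,1)$. The walk has no ties, so the ranking probabilities converge too.

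The value of (5) is $\Phi(\delta)^d$. Choose $\delta$ so that it is below $2^{-d}+\varepsilon/2$. Choose $L$ so that (6) exceeds $1-\varepsilon/2$. A sufficiently large $R$ then gives $f(a_p,S_p,D)<2^{1-k}+\varepsilon$ for all $p$. ∎

**Proof of Proposition 4.2.** Take rational $c,\theta\in(0,1)$. Put $\theta_1=1$ and $\theta_i=\theta$ for $i\ge2$. Consider the walk (4) with $\xi_i=\theta_i(E_i-c)$. These increments have positive means.

For $|p|<L$, the walk puts $a_p$ first in $S_p$ with probability $e^{-cd}$. It puts $a_{p1}$ first whenever $\xi_{p1}<-\theta c$, an event of probability $1-e^{-c(1-\theta)}$. Choose $c$ near one and $\theta$ near zero, so that these probabilities are within $\varepsilon/2$ of $e^{-d}$ and $1-1/e$. Then choose $L$ so that (6) exceeds $1-\varepsilon/2$. The walk now satisfies both claimed inequalities on every $S_p$, with $\varepsilon/2$ in place of $\varepsilon$.

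To realize the walk, join each $a_p$ to $a_{pi}$ by a new alternating path with $2m$ arcs:

$$a_p\to\bullet\leftarrow\bullet\to\bullet\leftarrow\cdots\to\bullet\leftarrow a_{pi}.$$

This defines a directed tree $T$ in which every node is a source or a sink, and all focal products are sources. Assign rates so that the exponential differences have the following means:

- $\theta_i$ on the first rightward arc;
- $1/m^2$ on each of the other $m-1$ rightward arcs;
- $\theta_ic/m$ on each of the $m$ leftward arcs.

For the vector $Y$ of Lemma A1.3, the differences $Y_{a_{pi}}-Y_{a_p}$ are independent. Each is the sum of the rightward differences minus the sum of the leftward differences. As $m\to\infty$, it converges in distribution to $\theta_i(E-c)$.

Choose $m$ so that the ranking of the focal products is within total variation distance $\varepsilon/4$ of that of the walk. Apply Lemma A1.3 with error $\varepsilon/4$. The resulting directed tree has equal weights and satisfies both inequalities. Its focal products remain pairwise incomparable. A directed path uses at most one arc of $T$ and at most two new arcs. ∎

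**Proof of Corollary 4.1.** For (a), choose $j$ with $\gamma_j\ge1/K$, and let $a_p$ maximize $w_{ja}$ over the focal products. Every member of $S_p$ is a head, so $\hat f(a_p,S_p)\ge1/(Kk)$. By construction, $f(a_p,S_p,D)\le g$.

For (b), let $a_{p_j}$ be the first focal product of the $j$th index, and offer $S=\bigcup_jS_{p_j}$. The $j$th index predicts $a_{p_j}$, and $f(a_{p_j},S,D)\le f(a_{p_j},S_{p_j},D)\le g$. ∎

**Proof of Proposition 4.3.** For (a), rank first a product that is most likely to be bought from $\mathcal N$. Remove it from the offer set and repeat, keeping $D$ unchanged. Each product is bought with probability at least $1/n$ from the set that remained when it was selected. Any offer set on which it is predicted is a subset of that set.

For (b), use the tree in the proof of Proposition 4.1 with

$$R=2d,\qquad L=\lfloor d^{\beta/2}\rfloor,\qquad\delta=\sqrt{2(1-\beta)\ln d},$$

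and let $d\to\infty$. The construction applies because $(L+1)\delta=o(R)$.

*Size.* Since $\ell_j\le4r_j^2$, level $j$ has at most $5d^jr_j^2\le5\cdot2^{-j}R^{2L+2}$ products. A single stem at level one has $R^{2L}$ products. Hence

$$R^{2L}\le n\le10R^{2L+2}.$$

It follows that $n=d^{(2+o(1))L}$, and that $d+1\le(\ln n)^{2/\beta}$ for large $d$.

*Tail bounds.* We have $\mathbb Ee^{x(E-1)}=e^{-x}/(1-x)$ for $x<1$. This is at most $e^{x^2}$ for $|x|\le1/2$, and at most $e^{x^2/2}$ for $x\le0$. The first bound, together with (10) and Markov's inequality applied to $\exp(\pm RB_p/14)$, gives

$$\Pr(|B_p|\ge1)\le2e^{-R/28}\qquad(|p|<L).\tag{11}$$

The second bound shows that a positive combination $Y$ of independent centered exponentials satisfies

$$\Pr(Y\le-x)\le\exp\big(-x^2/(2\operatorname{Var}Y)\big)\qquad(x>0).\tag{12}$$

*Words with $|p|<L$.* Suppose that $B_p>-1$. By (9), $a_{pi}$ arrives before $a_p$ whenever $B_{pi}<1$ and $G_{pi}<-\delta-3$. These $d$ events are independent. By (10), Chebyshev's inequality, and the Berry–Esseen theorem, each has probability at least

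$$(1-o(1))\big(\Phi(-\delta-3)-O(1/R)\big)=d^{-(1-\beta)-o(1)},$$

uniformly in $p$ and $i$. Using (11), we obtain for large $d$

$$f(a_p,S_p,D)\le2e^{-R/28}+\exp\big(-d^{\beta-o(1)}\big)\le d^{-L}.$$

*Words with $|p|=L$.* If $a_p$ arrives before $a_\varnothing$ and $B_\varnothing<1$, then (9) gives $\sum_qG_q+B_p\le-(L\delta-2)$. This sum has variance at most $L+1$ for large $d$. By (11) and (12),

$$f(a_p,S_p,D)\le2e^{-R/28}+\exp\Big(-\frac{(L\delta-2)^2}{2(L+1)}\Big)=d^{-(1-\beta-o(1))L}.$$

In both cases, the probability is at most $n^{-(1-\beta)/2+o(1)}$. For large $d$, this is strictly less than $n^{-1/2+\beta}$. The bound therefore persists for a sufficiently small $\eta>0$, and this choice does not change $n$. ∎
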